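\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Fisher Information of Quantized fGn, fBm\\ and Other Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a Gaussian record with nonsingular covariance $\Sigma$ be rounded with step $\Delta$, without dither or overload, and let $\rho$ be the largest diagonal entry of $(I+12\Sigma/\Delta^2)^{-1}$. We show that for small $\rho$, rounding has the same effect on the Fisher information, and on the optimal reconstruction error, as independent Gaussian white noise of variance $\Delta^2/12$, up to a factor $1+O(\rho^{1/12})$. This is uniform in the record length, the mean, the condition number and the parameter being estimated. For the Fisher information, such uniform agreement is impossible unless $\rho\to0$. The result covers fGn and fBm of every Hurst exponent at high resolution.
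\end{abstract}

\section{Introduction}
\label{sec:1}

Fractional Gaussian noise (fGn) and fractional Brownian motion (fBm) are the standard models of signals with power-law correlations \cite{MV,Hosking}. Such signals are recorded through a quantizer. Since Bennett \cite{Bennett}, it has been customary to replace a fine quantizer of step $\Delta$ by additive white noise of variance $\Delta^2/12$. Li, Li, Chen and Zhang \cite{Li}, building on \cite{ChouGray}, argued for this replacement in the case of fGn and fBm by studying the distribution and the correlations of the error.

Their motivation was the estimation of the Hurst exponent, whose limits under additive noise are now well understood \cite{GH,ST}. For estimation, however, whiteness of the error does not settle the matter. The error is a function of the signal, so a nonlinear procedure may be able to remove part of it, as happens for oversampled bandlimited signals \cite{TV}. Moreover, the usual high-resolution argument needs a joint density that is nearly constant on each cell. This fails once the covariance has eigenvalues far below $\Delta^2$, as it does for long records of fGn with $H<\frac12$ at any fixed step. These are also the directions in which the added noise matters most. We therefore ask when the white noise model correctly predicts the information in the whole quantized record.

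For a single sample, the information lost by grouping was computed by Fisher \cite{Fisher}, and it is compared with the noise model in \cite{MSC}. Second-order properties of the error are treated rigorously in \cite{VZ,MN}, and the spectrum of rounded long-memory processes in \cite{LL}. For stationary Gaussian signals, the leading term of the entropy rate was found in \cite{GK}. Magland \cite{Magland} recently proposed, and tested numerically, an entropy formula with the noise floor $\Delta^2/12$. We know of no published result that identifies the Fisher information uniformly in the record length for nearly singular covariances.

We do this for every nondegenerate Gaussian vector and a uniform quantizer without overload. The answer depends on one number $\rho$, defined in Eq.(\ref{eq:rho}). For a long stationary record, $\rho$ is roughly the fraction of the band that lies under the noise floor. Let $J_Q$ and $J_W$ be the Fisher information of the quantized record and of the Gaussian white noise model, for any parameter of the mean and the covariance. Theorems 1 and 2 give absolute constants $c,\rho_0>0$ such that
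\[
1-c\rho^{1/2}\le J_Q/J_W\le 1+c\rho^{1/12}\qquad\text{whenever }\rho\le\rho_0 .
\]
They give a similar comparison for the least mean square error of every linear functional of the signal. Theorem 3 shows that for any covariance, some mean and some parameter have $J_Q/J_W\ge1+\rho^4/11$. Hence $J_Q/J_W\to1$ uniformly over means and parameters if and only if $\rho\to0$. We do not claim that the exponents are optimal, and the constants are not of practical size.

\section{The Quantized Signals and the White Noise Model}
\label{sec:2}

Let $W$ be standard Gaussian in $\mathbb{R}^n$ and let $L$ be the lag matrix. As in \cite{Li}, the discrete-time fGn and fBm with Hurst exponent $H\in(0,1)$ are given by
\begin{equation}\label{eq:arfima}
X=m+(1-L)^{-d}W,
\end{equation}
with $d=H-\frac12$ and $d=H+\frac12$, respectively. We have included an arbitrary deterministic trend $m$.

Until Section \ref{sec:4}, $X\sim N(m,\Sigma)$ is any Gaussian vector with $\Sigma\succ0$, and $\xi=X-m$. The quantized record is $Y=q(X)$, where $q(x)=\Delta\lfloor x/\Delta+\frac12\rfloor$ acts on each coordinate. The white noise model is $X+\sqrt{s}\,W'$, where $W'$ is standard Gaussian and independent of $X$. We put
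\begin{equation}\label{eq:rho}
s=\frac{\Delta^2}{12},\qquad C=\Sigma+sI,\qquad \rho=s\max_i\,(C^{-1})_{ii}\in(0,1).
\end{equation}
We compare the two observations in two ways.

1) A parameter is described by a nonzero direction $(v,V)$, with $V$ symmetric, through the family $N(m+tv,\Sigma+tV)$. Let $J_Q$ be the Fisher information of $Y$ at $t=0$. That of the white noise model is
\[
J_W=v^\top C^{-1}v+\tfrac12\tr(C^{-1}VC^{-1}V).
\]
Bounds valid for all directions compare the information matrices of every smooth parametric family.

2) The least error covariance for reconstructing $X$ from $Y$ is $K_Q=\E\Cov(X|Y)$. In the white noise model it is that of the Wiener filter, $K_W=s\Sigma C^{-1}$, which satisfies
\begin{equation}\label{eq:wiener}
u^\top K_Wu=\min_h\left\{(u-h)^\top\Sigma(u-h)+s|h|^2\right\}.
\end{equation}

We write $\|M\|$ for the Hilbert--Schmidt norm of a matrix and $\|\cdot\|_p$ for $L^p$ norms. In Section \ref{sec:3}, the constants in $\lesssim$ and $O(\cdot)$ are absolute.

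For a square-integrable function $G$ of $X$, let $b=b(G)$ and $B=B(G)$ be the gradient and the Hessian of $z\mapsto\E G(X+z)$ at $0$. Define
\[
\dot G=v^\top b+\tfrac12\tr(VB),\qquad [G]^2=b^\top Cb+\tfrac12\tr(CBCB).
\]
If $\Psi$ is the score of $X$, then $\dot G=\E[G\Psi]$, and the score of $Y$ is $\E[\Psi|Y]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dual}
J_Q=\sup_{F=F(Y)}\frac{\dot F^2}{\Var F},\qquad \dot G^2\le J_W[G]^2 .
\end{equation}
The Hermite components of $G$ of degrees one and two have squared norms $b^\top\Sigma b$ and $\frac12\tr(\Sigma B\Sigma B)$. Thus every polynomial $p$ of degree at most two satisfies
\begin{equation}\label{eq:cov}
|\Cov(p(X),G)|\le[G]\sqrt{\Var p(X)} .
\end{equation}

\section{The High-resolution Fisher Information of Gaussian Signals}
\label{sec:3}

By scaling we take $\Delta=1$, so that $s=\frac1{12}$. The three subsections below treat the upper bound, the lower bound and the converse.

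\subsection{The Upper Bound}
\label{sec:3.1}

Let $F$ be a finitely supported function of $Y$, regarded as a piecewise constant function of $x\in\mathbb{R}^n$. We use only the fact that $\partial_iF$ is supported on the walls $\{x_i\in\mathbb{Z}+\frac12\}$. The Sobolev norms below are those of Malliavin calculus \cite{Nualart}. Bounding Fisher information through well-chosen test functions is familiar from the entropic central limit theorem \cite{ABBN}.

We first consider signals of the form
\begin{equation}\label{eq:flat}
X=m+\Gamma W,\quad \Gamma=\sigma(I-P),\quad \sigma\ge1,\quad 0\preceq P\prec I,\quad \max_iP_{ii}\le\kappa .
\end{equation}
Note that $\sum_jP_{ij}^2\le\kappa$, while $\Gamma$ may be arbitrarily close to singular. Write $\nabla$ for the gradient in $x$ and $D=\Gamma\nabla$ for the gradient in $w$. The operator $\cN=\sum_k(w_kD_k-D_k^2)$ multiplies each Hermite polynomial by its degree. Put
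\[
\lambda=10^6\sigma^2,\qquad T=1+\cN/\lambda,\qquad \|\psi\|_\pm=\|T^{\pm1}\psi\|_2 .
\]
For vectors and matrices, the squared norms of the entries are added. If $F_k$ is the component of $F$ of degree $k$, then
\begin{equation}\label{eq:DF}
\begin{split}
\|DF\|_-^2&=\sum_{k\ge1}\frac{k\,\|F_k\|_2^2}{(1+(k-1)/\lambda)^2}\le\lambda\Var F,\\
\|D^2F\|_-^2&=\sum_{k\ge2}\frac{k(k-1)\|F_k\|_2^2}{(1+(k-2)/\lambda)^2}\le\lambda^2\Var F .
\end{split}
\end{equation}
Let $\mu$ be a linear combination of first and second derivatives of $F$. For smooth $\psi$, we write $\E[\psi\mu]$ for the distribution $\mu$ applied to $\psi$ times the Gaussian density. By Eq.(\ref{eq:DF}), $T^{-1}\mu\in L^2$. Also $T(T^{-1}\mu)=\mu$ as distributions, and $|\E[\psi\mu]|\le\|\psi\|_+\|\mu\|_-$.

Call a vector $(\mu_i)$ of such distributions \textit{admissible} if each $\mu_i$ is supported on $\{x_i\in\mathbb{Z}+\frac12\}$. The first lemma shows that an admissible vector cannot concentrate in the nearly singular directions of $\Gamma$.

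\begin{lemma}\label{lem:1}
Assume Eq.(\ref{eq:flat}) with $\kappa$ below a small absolute constant. Then every admissible $\mu$ satisfies $\|\mu\|_-\lesssim\|(I-P)\mu\|_-$. Consequently,
\begin{equation}\label{eq:apriori}
\|\nabla F\|_-^2+\|\nabla^2F\|_-^2\lesssim\Var F .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_i=T^{-1}\mu_i$ and $u_i=(I-P)e_i$, so that $\frac12\le|u_i|^2\le1$.

i) Fix $i$ and put $y=u_i^\top w/|u_i|$. In this variable the $i$th walls form an arithmetic progression of spacing $a\ge1/\sigma$. Expand $\phi_i$ in orthonormal Hermite polynomials of the variables orthogonal to $u_i$. The coefficient $g(y)$ of a polynomial of degree $k$ satisfies
\[
-g''+yg'+\lambda'g=0,\qquad \lambda'=\lambda+k,
\]
between the walls. Let $U$ be the neighbourhood of the walls of radius $\delta=4/\sqrt{\lambda'}$, and let $\chi=\min(1,\mathrm{dist}(y,\text{walls})/\delta)$. Multiply the equation by $\chi^2g$ and integrate against the Gaussian density $\gamma$ between consecutive walls. This gives
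\[
\lambda'\|\chi g\|_2^2+\|(\chi g)'\|_2^2=\|\chi'g\|_2^2,
\]
and hence $\|g1_{U^c}\|_2\le\frac14\|g\|_2$.

Now let $p$ be a polynomial of degree at most $j_0=10^{-6}\lambda'\ge\sigma^2$. Then $\|p'\|_2\le\sqrt{j_0}\|p\|_2$ and $\|yp\|_2\le2\sqrt{j_0+1}\|p\|_2$. On each interval of length $a$ centred at a wall, apply the inequality $\sup f\le a^{-1}\int f+\int|f'|$ to $f=p^2\gamma$. We obtain
\[
\|p1_U\|_2^2\le2\delta\left(\sigma+2\sqrt{j_0}+2\sqrt{j_0+1}\right)\|p\|_2^2\le12\delta\sqrt{j_0}\,\|p\|_2^2\le\tfrac1{16}\|p\|_2^2 .
\]
Therefore $|\E[gp]|\le\frac12\|g\|_2\|p\|_2$. So at least three quarters of $\|g\|_2^2$ lies in degrees $j>j_0$, where $j/(j+\lambda')\ge(1+10^6)^{-1}$.

Let $\cN_i=y\partial_y-\partial_y^2$, which commutes with $\cN$, and let $\omega_i=\cN_i^{1/2}(\cN+\lambda)^{-1/2}$. Summing over the coefficients $g$, we have shown that
\begin{equation}\label{eq:omega}
\|\phi_i\|_2\lesssim\|\omega_i\phi_i\|_2 .
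\end{equation}

ii) Each $\omega_i$ is a contraction. Since $\sum_iu_iu_i^\top\preceq I$, every $\psi\in L^2$ satisfies
\[
\sum_i\|\omega_i\psi\|_2^2=\sum_i|u_i|^{-2}\|u_i^\top D(\cN+\lambda)^{-1/2}\psi\|_2^2\le2\|\psi\|_2^2 .
\]
By Cauchy--Schwarz,
\[
\sum_i\|\omega_i(P\phi)_i\|_2^2\le\kappa\sum_{i,j}\|\omega_i\phi_j\|_2^2\le2\kappa\|\phi\|_2^2 .
\]
Inserting $\phi=(I-P)\phi+P\phi$ on the right of Eq.(\ref{eq:omega}) gives
\[
\|\phi\|_2\lesssim\|(I-P)\phi\|_2+\sqrt{\kappa}\,\|\phi\|_2 .
\]
For small $\kappa$ the last term is absorbed, which proves the first claim.

iii) The vector $\nabla F$, the columns of $\nabla^2F$ and the rows of $(I-P)\nabla^2F$ are admissible. Hence $\|\nabla F\|_-\lesssim\sigma^{-1}\|DF\|_-$ and $\|\nabla^2F\|_-\lesssim\sigma^{-2}\|D^2F\|_-$. Now Eq.(\ref{eq:DF}) gives Eq.(\ref{eq:apriori}).
\end{proof}

The second lemma uses this rough bound to obtain the exact constant $s$.

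\begin{lemma}\label{lem:2}
Assume Eq.(\ref{eq:flat}) with $\sigma$ above a large absolute constant and $\kappa\le13\sigma^{-10}$. Then, for some $\eta\lesssim1/\sigma$ and with $b=b(F)$,
\begin{equation}\label{eq:sharp}
[F]^2\le(1+\eta)\Var F,\qquad b^\top\Sigma b+(1-\eta)s|b|^2\le\Var F .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\Var F=1$.

i) \textit{Test functions.} The probability density $6(\frac14-x^2)_+$ has a derivative with squared integral $12$. Rescale it to a density on $|x|\le\frac12-\frac2\sigma$ and mollify it with a kernel supported in $[-\frac1\sigma,\frac1\sigma]$. Extend the result periodically and subtract it from $1$. This gives a smooth $1$-periodic function $\theta$, equal to $1$ near $\mathbb{Z}+\frac12$, with
\begin{gather*}
\int_0^1\theta=0,\qquad\int_0^1\theta'^2\le12+O(1/\sigma),\\
|\theta|+|\theta'|\lesssim1,\qquad|\theta''|\lesssim\sigma,\qquad|\theta'''|\lesssim\sigma^2 .
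\end{gather*}
Let $X_i^0=m_i+\sigma W_i$. Its density modulo $1$ is $1+O(e^{-2\pi^2\sigma^2})$, so the coefficients of $\theta(X_i^0)$ on $1$ and $W_i$ are $O(e^{-\sigma^2})$. Let $\theta_i$ be $\theta(X_i^0)$ with these two components removed, and put
\[
\zeta_i=\sigma^{-1}(W_i\theta_i-D_i\theta_i).
\]
Then $\zeta_i$ depends only on $W_i$, contains only degrees at least three, and satisfies
\[
\E\zeta_i^2=\sigma^{-2}\left(\E\theta_i^2+\E(D_i\theta_i)^2\right)\le s^{-1}+O(1/\sigma).
\]
For $i\ne j$ we claim that
\begin{equation}\label{eq:theta}
\begin{gathered}
\|\theta_i\|_++\|\theta_i\theta_j\|_+\lesssim\sigma,\\
\|\theta(X_i)-\theta_i\|_++\|\theta(X_i)\theta(X_j)-\theta_i\theta_j\|_+\lesssim\sigma^{-2}.
\end{gathered}
\end{equation}
Indeed, for $\Phi(x)=\theta(x_i)$ or $\theta(x_i)\theta(x_j)$,
\[
T[\Phi(X)]=\Phi(X)+\lambda^{-1}\Big(\sum_k\xi_k\partial_k\Phi(X)-\sum_{k,l}\Sigma_{kl}\partial_k\partial_l\Phi(X)\Big),
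\]
where $k,l\in\{i,j\}$. The same formula holds for $X^0$, with $\sigma W$ and $\sigma^2I$ in place of $\xi$ and $\Sigma$. This gives the first line. For the second, note that $\Sigma_{kl}/\sigma^2=\delta_{kl}+O(\kappa)$ and $\|X_k-X_k^0\|_4\lesssim\sigma\sqrt\kappa$. The derivatives of $\Phi$ up to order three are $O(\sigma^2)$, so the two formulas differ by $O(\sigma^3\sqrt\kappa)=O(\sigma^{-2})$ in $L^2$. The removed components contribute $O(\sigma e^{-\sigma^2})$.

ii) \textit{Coefficients of $F$.} If $\mu$ is admissible, then $\E\mu_i=\E[\theta(X_i)\mu_i]$. Thus
\[
\E\mu_i-\E[\theta_i((I-P)\mu)_i]=\E[(\theta(X_i)-\theta_i)\mu_i]+\E[\theta_i(P\mu)_i].
\]
The variables $T\theta_i$ are orthogonal, so Bessel's inequality gives
\[
\sum_i\E[\theta_i(P\mu)_i]^2\le\kappa\sum_{k}\sum_i\E[\theta_i\mu_k]^2\lesssim\kappa\sigma^2\|\mu\|_-^2 .
\]
With Eq.(\ref{eq:theta}), the left side of the preceding identity has $\ell^2$ norm $O(\sigma^{-2})\|\mu\|_-$. Apply this to $\nabla F$ and to each column of $(\nabla^2F)\Gamma$. Gaussian integration by parts and Eq.(\ref{eq:apriori}) yield
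\begin{equation}\label{eq:c1}
\sum_i\big(b_i-\E[F\zeta_i]\big)^2\lesssim\sigma^{-4},\qquad
\sum_{i\ne j}\big((B\Gamma)_{ij}-\E[F\zeta_iW_j]\big)^2\lesssim\sigma^{-2}.
\end{equation}

Next let $\mu=\nabla^2F$ and $\mu'=(I-P)\mu$. For $i\ne j$ we have $B_{ij}=\E[\theta(X_i)\theta(X_j)\mu_{ij}]$ and $\E[F\zeta_i\zeta_j]=\E[\theta_i\theta_j(\mu'(I-P))_{ij}]$. Their difference is
\[
\E[(\theta(X_i)\theta(X_j)-\theta_i\theta_j)\mu_{ij}]+\E[\theta_i\theta_j(P\mu)_{ij}]+\E[\theta_i\theta_j(\mu'P)_{ij}].
\]
For fixed $j$, the variables $T(\theta_i\theta_j)$ with $i\ne j$ are orthogonal. The squares of the middle terms therefore sum to at most
\[
\kappa\sum_{j,k}\sum_{i\ne j}\E[\theta_i\theta_j\mu_{kj}]^2\lesssim\kappa\sigma^2\|\mu\|_-^2 .
\]
The last terms are treated in the same way with $i$ fixed, and the first terms by Eq.(\ref{eq:theta}). Hence
\begin{equation}\label{eq:c2}
\sum_{i\ne j}\big(B_{ij}-\E[F\zeta_i\zeta_j]\big)^2\lesssim\sigma^{-4}.
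\end{equation}

iii) \textit{Conclusion.} The variables $\zeta_i$, $\zeta_iW_j$ $(i\ne j)$ and $\zeta_i\zeta_j$ $(i<j)$ are orthogonal to each other and to all polynomials of degree at most two. Bessel's inequality gives
\begin{multline*}
|\Gamma b|^2+\tfrac12\|\Gamma B\Gamma\|^2+s\sum_i\E[F\zeta_i]^2\\
+s\sum_{i\ne j}\E[F\zeta_iW_j]^2+\frac{s^2}2\sum_{i\ne j}\E[F\zeta_i\zeta_j]^2\le1+O(1/\sigma).
\end{multline*}
On the other hand,
\[
[F]^2=|\Gamma b|^2+\tfrac12\|\Gamma B\Gamma\|^2+s|b|^2+s\|B\Gamma\|^2+\frac{s^2}2\|B\|^2 .
\]
Eq.(\ref{eq:c1})--(\ref{eq:c2}) match these expressions, except for the diagonals of $B\Gamma$ and $B$. Any matrix $M$ equals $\sigma^{-1}\Gamma M+PM$, so its diagonal has norm at most $\sigma^{-1}\|\Gamma M\|+\sqrt\kappa\|M\|$. Both diagonals thus have norm $O([F]/\sigma)$. The triangle inequality gives $[F]\le1+O(1/\sigma)+O([F]/\sigma)$, which proves the first claim.

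For the second, put $t^2=1-|\Gamma b|^2$. Bessel's inequality for the $W_i$ and $\zeta_i$ alone, together with Eq.(\ref{eq:c1}), gives
\[
\sqrt s\,|b|\le(1+O(1/\sigma))\,t+O(\sigma^{-2}).
\]
Since $1\le t+\sigma|b|$, the last term is $O((t+|b|)/\sigma)$. So $t^2\ge(1-O(1/\sigma))s|b|^2$.
\end{proof}

These two lemmas lead to the first main result.

\begin{theorem}\label{thm:1}
There are absolute constants $c,\rho_0>0$ such that, for every $n$, $m$, $\Sigma\succ0$ and $\Delta$ with $\rho\le\rho_0$, and every direction $(v,V)$,
\[
J_Q\le(1+c\rho^{1/12})J_W,\qquad K_Q\succeq(1-c\rho^{1/12})K_W .
\]
\end{theorem}

\begin{proof}
Let $\sigma=\rho^{-1/12}$. Let $\Sigma_1$ be $\Sigma$ with its eigenvalues capped at $\sigma^2$. Put $\Sigma_2=\Sigma-\Sigma_1$, $C_1=\Sigma_1+sI$ and $\Gamma=\Sigma_1^{1/2}=\sigma(I-P)$. Comparing eigenvalues gives $P\preceq(\sigma^2+s)C^{-1}$, so $P_{ii}\le13\sigma^2\rho=13\sigma^{-10}$.

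Write $X=Z+\Gamma W$, with $Z\sim N(m,\Sigma_2)$ independent of $W$, and let $\varphi(z)=\E F(z+\Gamma W)$. Lemma \ref{lem:2} holds for every mean, so it applies conditionally on $Z$:
\[
(1+\eta)\Var F\ge\Var\varphi(Z)+\E|C_1^{1/2}\nabla\varphi(Z)|^2+\tfrac12\E\|C_1^{1/2}\nabla^2\varphi(Z)C_1^{1/2}\|^2 .
\]
Here $\E\nabla\varphi(Z)=b$ and $\E\nabla^2\varphi(Z)=B$. In the three terms, keep only the Hermite components in $Z$ of degree at most two, one and zero, respectively. The right side is then at least
\[
b^\top\Sigma_2b+\tfrac12\tr(\Sigma_2B\Sigma_2B)+b^\top C_1b+\tr(C_1B\Sigma_2B)+\tfrac12\tr(C_1BC_1B)=[F]^2 .
\]
The second inequality of Eq.(\ref{eq:sharp}) extends in the same way, by $\Var\varphi(Z)\ge b^\top\Sigma_2b$ and Jensen's inequality. By density, both inequalities hold for every square-integrable function $F$ of $Y$.

The bound on $J_Q$ now follows from Eq.(\ref{eq:dual}). Also,
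\[
\E(u^\top\xi-F)^2\ge u^\top\Sigma u-2u^\top\Sigma b+\Var F\ge(u-b)^\top\Sigma(u-b)+(1-\eta)s|b|^2 ,
\]
so Eq.(\ref{eq:wiener}) gives the bound on $K_Q$.
\end{proof}

\subsection{The Lower Bound}
\label{sec:3.2}

We now need a statistic that performs as the white noise model predicts. Substituting $Y$ into the Gaussian score does not work in general; an example is given in Section \ref{sec:4}. We instead split the samples into classes whose covariances are far above the noise floor, and decode each class separately. The splitting comes from the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava.

\begin{lemma}[{\cite[Corollary 1.5]{MSS}}]\label{lem:3}
Let $\sum_iu_iu_i^\top\preceq I$ and $|u_i|^2\le\delta$. For every positive integer $r$, the indices can be partitioned into $S_1,\dots,S_r$ so that
\[
\sum_{i\in S_k}u_iu_i^\top\preceq(r^{-1/2}+\delta^{1/2})^2I\qquad\text{for all }k .
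\]
\end{lemma}

The cited statement assumes $\sum_iu_iu_i^\top=I$. The form above follows by adding short vectors.

Put $R=1/(1200\rho)$ and assume $R\ge1$. The matrix $Q=R(\Sigma+RI)^{-1}$ satisfies $Q\preceq I$ and $Q_{ii}\le R\rho/s=\frac1{100}$. Apply Lemma \ref{lem:3} with $u_i=Q^{1/2}e_i$ and $r=16$. Since $(\frac14+\frac1{10})^2<\frac18$, any union $S$ of at most four classes has $Q_{SS}\preceq\frac12I$. As $R(\Sigma_{SS}+RI)^{-1}\preceq Q_{SS}$, we get
\begin{equation}\label{eq:pave}
\Sigma_{SS}\succeq RI .
\end{equation}

From now on, vectors and matrices indexed by such an $S$, including $\Sigma_{SS}^{-1}$, are padded with zeros. Define
\[
x^S=X_S-\E[X_S|Y_S],\qquad \Lambda=\Sigma\Sigma_{SS}^{-1},\qquad \xi^\perp=(I-\Lambda)\xi ,
\]
and let $\cG_S$ be generated by $Y_S$ and $\xi^\perp$. The vector $\xi^\perp$ is independent of $X_S$, and
\begin{equation}\label{eq:Lambda}
\xi-\E[\xi|\cG_S]=\Lambda x^S,\qquad \Lambda\Lambda^\top\preceq\Sigma/R .
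\end{equation}
For a random vector $\ell$ and a deterministic symmetric matrix $M$, we use the Hilbert norm
\[
\|(\ell,M)\|_*^2=s\,\E|\ell|^2+\frac{s^2}2\|M\|^2 .
\]
The next lemma writes the law within a cell as a mixture of product laws over a strongly log-concave field. This device is borrowed from Bauerschmidt and Bodineau \cite{BB}.

\begin{lemma}\label{lem:4}
Assume Eq.(\ref{eq:pave}), write $x=x^S$, and let all vectors and matrices below be indexed by $S$.

(a) $\E xx^\top=sI+O(1/R)$ in operator norm.

(b) Let $p=\ell^\top x+\frac12x^\top Mx$, where $\ell$ is square-integrable and $\cG_S$-measurable, and $M$ is deterministic and symmetric. Let $\ell^0$ be an affine function of $X$, and let $M^0$ be deterministic and symmetric with zero diagonal. Then
\[
\left|\sqrt{\E\Var(p|\cG_S)}-\|(\ell^0,M^0)\|_*\right|\lesssim\|(\ell-\ell^0,M-M^0)\|_*+R^{-1/2}\|(\ell^0,M^0)\|_* .
\]
\end{lemma}

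\begin{proof}
Write $X_S=Z+\sqrt R\,W$, where $Z$, $W$ and $\xi^\perp$ are independent Gaussian vectors and $W$ is standard. Given $Z$ and $\cG_S$, the variables $X_i-Y_i$, $i\in S$, are independent. Their densities on $[-\frac12,\frac12]$ are proportional to
\[
\exp\left(a_it-\frac{t^2}{2R}\right),\qquad a_i=\frac{Z_i-Y_i}{R}.
\]
Let $\mu_i(Z_i)$ and $s_i(Z_i)$ be the conditional mean and variance of $X_i$. Derivatives in $a_i$ produce cumulants, so $\mu_i'=s_i/R\le1/(4R)$ and $|s_i'|\le1/R$. As a function of $a_i$, the variance is even, has a bounded second derivative, and equals $s+O(1/R)$ at $0$. Hence
\begin{equation}\label{eq:si}
|s_i-s|\lesssim R^{-1}+a_i^2\lesssim(1+W_i^2)/R .
\end{equation}

The function $z\mapsto-\log\Pr(Y_i|Z_i=z)$ has second derivative $1/R-s_i/R^2\ge1/(2R)$. The Brascamp--Lieb inequality \cite{BL} states that a density $e^{-U}$ with $\nabla^2U\succeq tI$ satisfies $\Var f\le t^{-1}\E|\nabla f|^2$. Applied on the affine support of $Z$, it gives
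\begin{equation}\label{eq:poincare}
\Var(f(Z)|\cG_S)\le2R\,\E\big[|\nabla f(Z)|^2\,\big|\,\cG_S\big].
\end{equation}
Decompose $x=\varepsilon+u$, where $\varepsilon=X_S-\mu(Z)$ and $u=\mu(Z)-\E[\mu(Z)|\cG_S]$. Given $\cG_S$, the vector $u$ is centred and satisfies Eq.(\ref{eq:poincare}) with $1/R$ in place of $2R$. In particular $\Cov(u|\cG_S)\preceq I/R$. Since $\E xx^\top=\mathrm{diag}(\E s_i)+\E uu^\top$, part (a) follows from Eq.(\ref{eq:si}).

For (b), write
\[
p=\left(\ell^\top\varepsilon+\tfrac12\varepsilon^\top M^0\varepsilon\right)+\ell^\top u+u^\top M\varepsilon+\tfrac12u^\top Mu+\tfrac12\varepsilon^\top(M-M^0)\varepsilon .
\]
Given $\cG_S$, the three middle terms have variances at most $|\ell|^2/R$, $\|M\|^2/R$ and $\|M\|^2/R^2$. Given also $Z$, the $\varepsilon_i$ are independent, centred and bounded, so the last term has variance $O(\|M-M^0\|^2)$. Its conditional mean $\frac12\sum_i(M-M^0)_{ii}s_i(Z_i)$ obeys the same variance bound by Eq.(\ref{eq:poincare}).

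The term in parentheses is conditionally centred, with second moment
\[
\E\sum_i\ell_i^2s_i+\tfrac12\sum_{i,j}(M^0_{ij})^2\,\E[s_is_j].
\]
Replacing $\ell$ by $\ell^0$ changes its square root by $O(\|\ell-\ell^0\|_2)$. Each $\ell_i^0$ is Gaussian, so $\|\ell_i^0\|_4\lesssim\|\ell_i^0\|_2$. By Eq.(\ref{eq:si}) and Cauchy--Schwarz, the expression then equals $(1+O(1/R))\|(\ell^0,M^0)\|_*^2$.
\end{proof}

\begin{lemma}\label{lem:5}
Let $p(X)=h^\top\xi+\frac12\xi^\top A\xi$ with $A$ symmetric. Put $g=h+A\xi$ and $\nu=\|(g,A)\|_*$. If $\rho\le1/1200$, there is a function $F$ of $Y$ such that $G=F-p(X)$ satisfies
\[
\E G=0,\qquad \E G^2=(1+O(\sqrt\rho))\,\nu^2,\qquad [G]\lesssim\sqrt\rho\,\nu .
\]
\end{lemma}

\begin{proof}
We may take $\nu=1$, so that $\tr(ACA)\lesssim1$. Let $A^0$ be $A$ with its diagonal removed. We have $A_{ii}^2\le(C^{-1})_{ii}(ACA)_{ii}$. With Eq.(\ref{eq:Lambda}), this gives
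\begin{equation}\label{eq:A}
\|A-A^0\|+\|A\Lambda\|\lesssim\sqrt\rho
\end{equation}
for every union $S$ of at most four classes.

i) \textit{The statistic.} Let $x^k=x^{S_k}$, and let $\Pi_k$ be the coordinate projection onto $S_k$. The vector $\hat X=X-\sum_kx^k$ is a function of $Y$, and
\[
p(\hat X)=p(X)+\sum_kU_k+\sum_{k,l}U_{kl},\qquad U_k=-g^\top x^k,\quad U_{kl}=\tfrac12(x^k)^\top Ax^l .
\]
Let $\alpha$ range over these $16+16^2$ indices, with $S_{kl}=S_k\cup S_l$. Put $G_\alpha=U_\alpha-\E[U_\alpha|\cG_{S_\alpha}]$.

The subtracted term is a function of $Y_{S_\alpha}$. For $U_{kl}$ this holds because it depends only on $X_{S_{kl}}$. For $U_k$ it holds because the part involving $\xi^\perp$, namely $-(x^k)^\top A\xi^\perp$, has conditional mean zero. Thus, with $G=\sum_\alpha G_\alpha$, the variable $F=p(X)+G$ is a function of $Y$, and $\E G=0$.

ii) \textit{The variance.} Define
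\[
z_k=(-\Pi_kg,\,0),\qquad z_{kl}=\left(0,\,\tfrac12(\Pi_kA^0\Pi_l+\Pi_lA^0\Pi_k)\right),
\]
so that $\sum_\alpha z_\alpha=(-g,A^0)$. Let $S\supset S_\alpha$ be a union of at most four classes, and let $x=x^S$. For $S_k\subset S$ we have $x^k=\Pi_kx+d_k$, where $d_k$ is a function of $Y_S$. By orthogonality and Lemma \ref{lem:4}(a),
\[
\E d_kd_k^\top=\E x^k(x^k)^\top-\Pi_k(\E xx^\top)\Pi_k=O(\rho)
\]
in operator norm. Up to a $\cG_S$-measurable term, $G_\alpha$ equals $\ell^\top x+\frac12x^\top Mx$, where
\begin{align*}
\ell&=-\Pi_k(g-A\Lambda x)-\Lambda^\top Ad_k,& M&=-\Pi_kA\Lambda-\Lambda^\top A\Pi_k&&(\alpha=k),\\
\ell&=\tfrac12(\Pi_kAd_l+\Pi_lAd_k),& M&=\tfrac12(\Pi_kA\Pi_l+\Pi_lA\Pi_k)&&(\alpha=kl).
\end{align*}
In both cases $\ell$ is $\cG_S$-measurable by Eq.(\ref{eq:Lambda}), and $\|(\ell,M)-z_\alpha\|_*\lesssim\sqrt\rho$ by Eq.(\ref{eq:A}). Applying Lemma \ref{lem:4}(b) to $G_\alpha\pm G_\beta$ gives
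\begin{equation}\label{eq:polar}
\E\Cov(G_\alpha,G_\beta|\cG_S)=\langle z_\alpha,z_\beta\rangle_*+O(\sqrt\rho)\qquad\text{if }S\supset S_\alpha\cup S_\beta .
\end{equation}

Take first $\beta=\alpha$ and $S=S_\alpha$. This gives $\E G_\alpha^2=\|z_\alpha\|_*^2+O(\sqrt\rho)$. Subtracting Eq.(\ref{eq:polar}) for $\beta=\alpha$ and a larger $S$, we find $\|\E[G_\alpha|\cG_S]\|_2^2\lesssim\sqrt\rho$. Now take $S=S_\alpha\cup S_\beta$. Eq.(\ref{eq:polar}) and Cauchy--Schwarz give $\E[G_\alpha G_\beta]=\langle z_\alpha,z_\beta\rangle_*+O(\sqrt\rho)$. Summing over $\alpha$ and $\beta$,
\[
\E G^2=\|(-g,A^0)\|_*^2+O(\sqrt\rho)=1+O(\sqrt\rho).
\]

iii) \textit{The seminorm.} Let $G'$ be any square-integrable function of $X_S$ with $\E[G'|Y_S]=0$. Then $b(G')$ and $B(G')$ are supported on $S$, and $C_{SS}\preceq2\Sigma_{SS}$. Hence $[G']\le2\sup\E[G'f]$, the supremum being over polynomials $f$ in $X_S$ of degree at most two and variance one.

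By Eq.(\ref{eq:pave}), such an $f$ has $\E|\nabla f|^2\le2/R$ and $\|\nabla^2f\|^2\le2/R^2$. Apply Lemma \ref{lem:4}(b) with $\ell=\E[\nabla f|Y_S]$, $M=\nabla^2f$ and $(\ell^0,M^0)=0$. It gives $\E\Var(f|Y_S)\lesssim\rho$, and therefore
\[
[G']\lesssim\sqrt\rho\,\|G'\|_2 .
\]
This covers every $G_{kl}$.

For $G_k$, take $S=S_k$ and $x=x^k$. Then $G_k=\E[G_k|X_S]-G''$ with $G''=x^\top A\xi^\perp$, and the first term is covered by the same bound. Put
\[
\Theta=\E[x\xi^\top]\Sigma_{SS}^{-1}=(\E xx^\top)\Sigma_{SS}^{-1}.
\]
By independence, $\E G''(X+z)=(\Theta z)^\top A(I-\Lambda)z+o(|z|^2)$. So $b(G'')=0$, and $B(G'')$ is $\Theta^\top A(I-\Lambda)$ plus its transpose. By Eq.(\ref{eq:pave}) and Lemma \ref{lem:4}(a), $\Theta C\Theta^\top=O(\rho)$ in operator norm. By Eq.(\ref{eq:Lambda}),
\[
(I-\Lambda)C(I-\Lambda)^\top\preceq\Sigma+2s(I+\Lambda\Lambda^\top)\preceq2C .
\]
Hence $[G'']^2\lesssim\rho\tr(ACA)\lesssim\rho$. Summing over $\alpha$ completes the proof.
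\end{proof}

\begin{theorem}\label{thm:2}
There are absolute constants $c,\rho_0>0$ such that, for every $n$, $m$, $\Sigma\succ0$ and $\Delta$ with $\rho\le\rho_0$, and every direction $(v,V)$,
\[
J_Q\ge(1-c\rho^{1/2})J_W,\qquad K_Q\preceq(1+c\rho^{1/2})K_W .
\]
\end{theorem}

\begin{proof}
i) Apply Lemma \ref{lem:5} with $h=C^{-1}v$ and $A=C^{-1}VC^{-1}$. Expanding $C=\Sigma+sI$ shows that
\[
\dot p=J_W=\Var p(X)+\nu^2 .
\]
By Eq.(\ref{eq:dual})--(\ref{eq:cov}), both $\dot G$ and $\Cov(p(X),G)$ are $O(\sqrt\rho)J_W$. So $\dot F$ and $\Var F$ are both $(1+O(\sqrt\rho))J_W$, and Eq.(\ref{eq:dual}) gives the first claim.

ii) Apply Lemma \ref{lem:5} with $A=0$ and with $h$ the minimizer in Eq.(\ref{eq:wiener}). Then $u^\top\xi-F=(u-h)^\top\xi-G$. By Eq.(\ref{eq:cov}), its second moment is
\[
(1+O(\sqrt\rho))\left\{(u-h)^\top\Sigma(u-h)+s|h|^2\right\}=(1+O(\sqrt\rho))\,u^\top K_Wu .\qedhere
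\]
\end{proof}

\subsection{The Converse}
\label{sec:3.3}

To show that $\rho$ must be small, we combine the standard dither identity (see \cite{Magland}) with a moment bound for the score of the kind used in \cite{JB}.

\begin{theorem}\label{thm:3}
For every $\Sigma\succ0$ and $\Delta>0$, there are a mean $m$ and a direction $(v,0)$ such that $J_Q\ge(1+\rho^4/11)J_W$. Consequently, along any sequence of dimensions, covariances and steps,
\[
\sup_{m,v,V}\left|\frac{J_Q}{J_W}-1\right|\to0\qquad\text{if and only if}\qquad\rho\to0 .
\]
\end{theorem}

\begin{proof}
Let $i$ attain the maximum in Eq.(\ref{eq:rho}). Put $v=e_i$ and $h=C^{-1}v$, so that $J_W=h^\top Ch=h_i=12\rho$.

Let $U$ be uniform on $[-\frac12,\frac12]^n$ and independent of $\xi$. Let $f$ be the density of $\xi+U$, and put $\psi=-(\partial_i\log f)(\xi+U)$. Since $\Pr(Y=y)=f(y-m)$, the average of $J_Q$ over $m\in[0,1]^n$ is $\E\psi^2$.

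The variable $t=h^\top(\xi+U)/\sqrt{J_W}$ has variance one. Integration by parts gives $\E[\psi t]=\sqrt{J_W}$ and $\E[\psi t^3]=3\sqrt{J_W}$. Put $\chi=\psi/\sqrt{J_W}-t$, so that $\E\chi^2=\E\psi^2/J_W-1$. Each $U_j$ has fourth cumulant $-\frac1{120}$, and hence
\[
\E[\chi t^3]=3-\E t^4=\frac{\sum_jh_j^4}{120J_W^2}\ge\frac65\rho^2 .
\]
The $U_j$ are symmetric, with even moments at most those of a Gaussian variable of the same variance. So $\E t^6\le15$, and Cauchy--Schwarz gives $\E\chi^2\ge\frac{36}{375}\rho^4>\rho^4/11$. Some $m$ therefore satisfies the first claim. The second follows from it and from Theorems \ref{thm:1} and \ref{thm:2}.
\end{proof}

\section{Some Consequences for fGn, fBm and Stationary Signals}
\label{sec:4}

We return to a general step $\Delta$ and to the signals of Eq.(\ref{eq:arfima}). The analysis in \cite{Li} is carried out for a sigma-delta modulator, so we include such modulators. A modulator of order $r$, without overload and with zero initial state, has output $(1-L)^rq((1-L)^{-r}X)$. Its white noise model is $X+\sqrt s\,(1-L)^rW'$. The case $r=0$ is the plain quantizer.

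\begin{corollary}
Fix $H\in(0,1)$ and an integer $r\ge0$. There are $c',\Delta_0>0$, depending only on $H$ and $r$, with the following property. Let $X$ be the fGn or fBm of Eq.(\ref{eq:arfima}), with any length and any trend, and let $\Delta\le\Delta_0$. Then in every direction, the Fisher information and the least reconstruction error of the modulator output agree with those of its white noise model within a factor $1\pm c'\Delta^{1/6}$.
\end{corollary}

\begin{proof}
The output is an invertible function of $q((1-L)^{-r}X)$. The vector $(1-L)^{-r}X$ has the form of Eq.(\ref{eq:arfima}) with exponent $d+r>-\frac12$. For its covariance, Parseval's identity gives
\[
\rho\le s\max_i|(1-L)^{d+r}e_i|^2\le\frac{\Delta^2}{24\pi}\int_{-\pi}^{\pi}\left|2\sin\frac\omega2\right|^{2(d+r)}d\omega<\infty .
\]
Now apply Theorems \ref{thm:1} and \ref{thm:2}, whose comparisons are preserved by the linear map $(1-L)^r$.
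\end{proof}

This covers the joint estimation of the Hurst exponent, the scale and any trend parameters. It also covers cases in which quantization removes almost all of the information. Take fGn with $H<\frac12$ and $r=0$, and let the parameter be a constant level, so that $v=\mathbf 1$ and $V=0$. Before quantization, the information is $|(1-L)^d\mathbf 1|^2\asymp n^{2-2H}$. Since $\mathbf 1^\top\Sigma\mathbf 1\asymp n^{2H}$ and
\[
\frac{n^2}{sn+\mathbf 1^\top\Sigma\mathbf 1}\le J_W\le\frac ns ,
\]
every limit point of $J_Q/n$ as $n\to\infty$ lies within a factor $1\pm c'\Delta^{1/6}$ of $12/\Delta^2$.

For stationary signals and textures, the criterion can be read from the spectrum.

\begin{corollary}
Consider a stationary Gaussian field on $\mathbb{Z}^k$ with a nonzero spectral density $f$, plus a deterministic trend, observed on a finite window. As $\Delta\to0$, we have $J_Q/J_W\to1$ uniformly over windows, trends and directions if and only if $f>0$ almost everywhere.
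\end{corollary}

\begin{proof}
Normalize the torus to have measure one and unit white noise to have density one. The number $1/(C^{-1})_{ii}$ is the error variance for interpolating the $i$th sample of the white noise model from the others. By Kolmogorov's interpolation formula, it decreases to $(\int(f+s)^{-1})^{-1}$ as the window grows. So the supremum of $\rho$ over all windows is $\int s/(f+s)$. This tends to the measure of $\{f=0\}$ as $\Delta\to0$, and Theorem \ref{thm:3} applies.
\end{proof}

Finally, these results do not follow from whiteness of the error, which can fail badly even when $\rho$ is small. Let $\Delta=1$ and $X_i=m_i+Z+\sigma W_i$, where $Z$ is a standard Gaussian scalar independent of $W$. Then $\rho\le s/\sigma^2$. Put $(m_i,h_i)=(0,1)$ for half of the indices and $(m_i,h_i)=(\frac12,-1)$ for the others. The Fourier series of $q(x)-x$ gives $\E[Y_i|Z]=m_i+Z+\varphi(m_i+Z)$, where
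\[
\varphi(x)=\sum_{j\ge1}\frac{(-1)^j}{\pi j}e^{-2\pi^2j^2\sigma^2}\sin2\pi jx .
\]
Therefore
\[
\Var(h^\top Y)\ge\frac{n^2}4\Var\left(\varphi(Z)-\varphi(Z+\tfrac12)\right).
\]
For fixed $\sigma$ this grows like $n^2$, whereas the white noise model predicts $n(\sigma^2+s)$. The model is thus wrong about the covariance of $Y$ by an unbounded factor. For large $\sigma$ it nevertheless gives the Fisher information and the least reconstruction error with a small relative error, at every record length.

\end{document}
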